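# Finite dimensional approximation of infinite dimensional programs beyond reachability

Claude

*Autonomous unpublished manuscript*

We study algorithms that see only the first $N$ stages of a doubly infinite program with compact decision sets and summable costs. Schochetman and Smith proved solution convergence, in the presence of multiple optima, for separable staircase programs with a reachability property. For convex programs we replace these three hypotheses by one: the influence of earlier decisions on later stages, measured against the slack of a feasible point and a summable cost scale, is bounded by a *fading* array. Tapering the truncated costs then gives sets that converge to the optimal set and points that converge to an optimal solution. The condition is exact: if the array is not fading, no such algorithm converges on all linear programs obeying the bound. For nonconvex separable staircase programs, we weaken reachability and give a tie-breaking rule that needs no uniqueness point. For linear or finite-state constraints, the weakened property holds if and only if some such algorithm recovers the optimal set for all continuous separable costs.

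*Key words:* Solution set convergence, tapered costs, Slater condition, reachability, tie-breaking, infinite horizon optimization.

## 1. Introduction

Our subject is the program

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize} && C(y)=\sum_{j=1}^\infty c_j(y_1,\dots,y_j)\\
&\text{subject to} && g_i(y_1,\dots,y_i)\ge 0,\quad i=1,2,\dots,\\
& && y_j\in Y_j,\quad j=1,2,\dots,
\end{aligned}
$$

where $Y_j\subseteq\mathbb R^{n_j}$ and $g_i$ has values in $\mathbb R^{m_i}$. We call $(Y_j,c_j,g_j)$ the $j$th *stage*. Solutions of finite truncations accumulate at optimal solutions [3, 5, 14], so they converge when the optimum is unique. When there are ties, they may oscillate forever.

The basic result on ties is Theorem 5.4 of Schochetman and Smith [14]. It assumes that (P) is separable and lower staircase, and that given sets containing the optimal states can eventually be reached from every feasible state. It concludes that the *efficient sets*, which consist of the solutions optimal to these terminal states, converge to the optimal set. Their points nearest to a reference point $p$ also converge, provided that $p$ has a unique nearest optimal solution. Ryan, Bean and Smith [12] treat the discrete case.

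Later work concerns well-posed problems [15], the existence and optimality of efficient solutions [16, 17], and finite detection of an optimal first decision. For the last question, Bean and Smith [2] and Lortz, Dolinskaya, Ghate and Smith [8] give necessary and sufficient conditions. We ask instead when convergence in the limit can be achieved, by any method, if ties are allowed.

Our main result, Theorem 4.4, answers this question for classes of convex programs. An array $\omega=(\omega_{ij})$ bounds the effect of decision $j$ on stage $i$, relative to the slack of a feasible point and a summable cost scale. We show that one algorithm converges on all convex programs obeying this bound if and only if $\omega$ satisfies an explicit condition, which we call fading. Separability, staircase structure and reachability are not required. The algorithm solves one strictly convex program per horizon, whereas an efficient set requires a parametric solution over all terminal states.

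The slack hypothesis excludes equality constraints linking different stages, so it does not cover every program in [14]. Our second result, Theorem 5.3, does contain Theorem 5.4 of [14]. It weakens reachability and removes the uniqueness point, without convexity. Theorem 5.5 shows that, for linear or finite-state constraints, the weakened property is necessary for any algorithm that recovers the optimal set for all continuous separable costs. All our results are asymptotic, and we claim no stopping rule.

Several tools are borrowed. Linearly decreasing cost weights are used to handle periodic behavior in undiscounted control by Schwenkel et al. [18] and Mair et al. [10]. It is classical that sets of approximate minimizers converge for *some* sequence of tolerances [11, Theorem 7.31], and that Tikhonov regularization selects a nearest optimum. The difficulty here is to find valid tolerances without seeing the future. Our impossibility proofs change unseen data after the algorithm has committed itself, as in Gold [4]. Nearly tied linear programs also underlie the finite-accuracy lower bounds of [1].

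The standing hypotheses are those of [14].

**Assumptions.**

(A) Every $Y_j$ is non-empty and compact.

(B) Every $g_i$ is continuous, and (P) is feasible.

(C) Every $c_j$ is continuous, and $\sum_j\|c_j\|_\infty<\infty$.

Section 2 defines the algorithms under study. Section 3 introduces tapered truncations and bounds their error. Section 4 proves the main result. Section 5 treats nonconvex programs, and Section 6 applies the theory to a production model in which reachability fails.

## 2. Mathematical preliminaries

Let $Y=\prod_jY_j$, put $\beta_j=2^{-j}/(1+\operatorname{diam}Y_j)$, and define

$$\rho(x,y)=\Big[\sum_j\beta_j^2|x_j-y_j|^2\Big]^{1/2}\le 1 .$$

Then $Y$ is a compact metric space, and convergence in $Y$ is coordinatewise. Convergence of non-empty compact subsets refers to the Hausdorff metric $D$. By compactness, $K_N\to K$ if and only if $\limsup K_N\subseteq K\subseteq\liminf K_N$ [14, Section 2].

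Write

$$X(N)=\{y\in Y: g_i(y)\ge0,\ i\le N\},\qquad C(y;N)=\sum_{j\le N}c_j(y).$$

The compact sets $X(N)$ decrease to the feasible region $X$, and $C(\cdot\,;N)\to C$ uniformly. Hence the optimal value $C^*$ is attained on a non-empty compact set $X^*$.

**Definition (forward algorithm).** A *forward algorithm* is any rule that assigns to the first $N$ stages a non-empty compact set $A(N)\subseteq Y_1\times\dots\times Y_N$. We regard $A(N)$ as a subset of $Y$ by leaving the later decisions free. The algorithm is *set convergent* on (P) if $A(N)\to X^*$. It is *point convergent* if each $A(N)$ specifies a single choice of the first $N$ decisions, and these choices converge coordinatewise to an element of $X^*$.

No computability is demanded of the rule, so our negative results reflect only a lack of information.

**Lemma 2.1.** *Let $f_N$ be continuous functions converging uniformly to $C$ on $Y$. Let $K_N\subseteq X(N)$ be non-empty compact sets with $\limsup_N\max_{K_N}f_N\le C^*$. Then $\limsup K_N\subseteq X^*$. If also each optimal solution belongs to $K_N$ for all large $N$, then $K_N\to X^*$.*

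**Proof.** Suppose $y^N\in K_N$ and $y^N\to y$ along a subsequence. Then $y\in X(M)$ for every $M$, and $C(y)=\lim f_N(y^N)\le C^*$. Thus $y\in X^*$. The additional hypothesis gives $X^*\subseteq\liminf K_N$. $\square$

## 3. The tapered finite dimensional approximations

In Sections 3 and 4, (P) is *convex*: the $Y_j$ and $c_j$ are convex, and each component of each $g_i$ is concave.

For a continuous function $f$ on $Y$, let $\Delta_jf$ be the maximum of $|f(y)-f(y')|$ over pairs that differ only in the $j$th decision. For vector functions this is taken componentwise. Fix an array $\omega=(\omega_{ij})_{j<i}$ of non-negative numbers.

**Definition.** The class $\mathcal C(\omega)$ consists of the convex programs for which there are $z\in X$ and numbers $L_i\ge0$ with $L=\sum_iL_i<\infty$ such that

$$\Delta_jg_i\le\omega_{ij}\,g_i(z),\qquad \Delta_jc_i\le\omega_{ij}L_i,\qquad j<i. \tag{3.1}$$

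Separable costs satisfy the second inequality with $L_i=0$. A constraint involving only the current decision needs no slack. Every convex program with a point satisfying all its constraints strictly belongs to some $\mathcal C(\omega)$. An algorithm for the class may use $\omega$, but it is not given $z$, the $L_i$, or any bound on future costs.

For a real sequence $u$, put

$$E_i(u)=\sum_{j<i}\omega_{ij}|u_i-u_j|,\qquad \|u\|_\omega=\sup_iE_i(u).$$

A *taper* is a sequence in $[0,1]$ with finitely many non-zero terms.

**Definition (fading).** The array $\omega$ is *fading* if there are tapers $t^N$ such that

$$t^N_j=0\ \text{ for } j>N,\qquad t^N_j\to1\ \text{ for each } j,\qquad \|t^N\|_\omega\to0. \tag{3.2}$$

**Lemma 3.1.** *The array $\omega$ is fading if and only if, for every $k$ and $\lambda>0$, some taper satisfies $t_k=1$ and $\|t\|_\omega\le\lambda$.*

**Proof.** Given (3.2), take $t_j=\min(1,t^N_j/t^N_k)$ with $N$ large.

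Conversely, fix $m$. For each $k\le m$, choose a taper with $t_k=1$ and $\|t\|_\omega\le m^{-2}$. Their pointwise maximum $\tau^m$ equals $1$ on $\{1,\dots,m\}$ and has $\|\tau^m\|_\omega\le1/m$. Let $t^N=\tau^m$ for the largest $m\le N$ such that $\tau^m$ vanishes beyond $N$, and let $t^N=0$ if there is none. This $m$ tends to infinity with $N$, which gives (3.2). $\square$

We use a taper to pass gradually from one solution to another. The next lemma controls the resulting error by the threshold decomposition familiar from the Lovász extension [9].

**Lemma 3.2.** *Let $t$ be a taper, let $x,y\in Y$, and put $w_j=t_jy_j+(1-t_j)x_j$. If $f$ is a continuous convex function of the first $i$ decisions, then*

$$f(w)\le t_if(y)+(1-t_i)f(x)+\sum_{j<i}|t_i-t_j|\,\Delta_jf .$$

**Proof.** For $\xi\in[0,1)$, let $w^\xi_j=y_j$ if $\xi<t_j$, and $w^\xi_j=x_j$ otherwise. Then $w=\int_0^1w^\xi\,d\xi$, so $f(w)\le\int_0^1f(w^\xi)\,d\xi$.

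Let $v^\xi=y$ if $\xi<t_i$, and $v^\xi=x$ otherwise. The points $w^\xi$ and $v^\xi$ agree in decision $i$. They can differ in decision $j<i$ only if $\xi$ lies between $t_j$ and $t_i$. Changing these decisions one at a time shows that $f(w^\xi)-f(v^\xi)$ is at most the sum of the corresponding $\Delta_jf$. Integrating over $\xi$ gives the result. $\square$

The *tapered truncation* minimizes $C_t(y)=\sum_jt_jc_j(y)$ over $X(N)$. The following estimate shows that every optimal solution of (P) nearly solves it. The order of the error depends only on the taper, however slowly the costs decay.

**Lemma 3.3.** *Let (P) belong to $\mathcal C(\omega)$, and put $R=C(z)-C^*+L$. If the taper $t$ vanishes beyond $N$ and $\lambda=\|t\|_\omega<\infty$, then*

$$C_t(x)\le C_t(y)+R\lambda\qquad\text{for all }x\in X^*,\ y\in X(N).$$

**Proof.** Form $w$ as in Lemma 3.2. Applying that lemma to the components of $-g_i$ and using (3.1), we get

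$$g_i(w)\ge t_ig_i(y)+(1-t_i)g_i(x)-\lambda g_i(z)\ge-\lambda g_i(z).$$

The last step holds because $g_i(y)\ge0$ for $i\le N$, while $t_i=0$ for $i>N$. By concavity, $v=(w+\lambda z)/(1+\lambda)$ is feasible for (P). Therefore

$$(1+\lambda)C^*\le(1+\lambda)C(v)\le C(w)+\lambda C(z).$$

Applying Lemma 3.2 to each $c_i$ and summing gives

$$C(w)\le C^*+C_t(y)-C_t(x)+\lambda L .$$

The assertion follows by combining the last two inequalities. $\square$

## 4. Solution convergence without reachability

Suppose $\omega$ is fading, and choose tapers as in (3.2). Write $C_N=C_{t^N}$ and $\lambda_N=\|t^N\|_\omega$. Choose $\varepsilon_N>0$ with $\varepsilon_N\to0$ and $\lambda_N/\varepsilon_N\to0$. For a reference point $p\in Y$, define

$$A(N)=\Big\{y\in X(N):\ C_N(y)\le\min_{X(N)}C_N+\varepsilon_N\Big\}, \tag{4.1}$$

$$x(N)=\operatorname*{argmin}_{y\in X(N)}\big[C_N(y)+\varepsilon_N\,\rho(y,p)^2\big]. \tag{4.2}$$

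The minimizer is unique by strict convexity. Both formulas define forward algorithms if $p_j$ is determined by $Y_j$, for instance as its lexicographically least point.

**Theorem 4.1 (tapered convergence).** *If $\omega$ is fading and (P) belongs to $\mathcal C(\omega)$, then:*

(i) *$X^*\subseteq A(N)$ for all large $N$, and $A(N)\to X^*$.*

(ii) *$x(N)$ converges to the optimal solution nearest to $p$.*

**Proof.** We have $|C-C_N|\le\sum_j(1-t^N_j)\|c_j\|_\infty\to0$ by dominated convergence. Thus $\max_{A(N)}C_N\le C^*+o(1)$. Lemma 3.3 gives $X^*\subseteq A(N)$ once $R\lambda_N\le\varepsilon_N$. Now (i) follows from Lemma 2.1.

Since $X^*$ is compact and convex, it has a unique point $x$ nearest to $p$. By (4.2),

$$C_N(x(N))+\varepsilon_N\rho(x(N),p)^2\le C_N(x)+\varepsilon_N\rho(x,p)^2 .$$

By Lemma 2.1, every accumulation point of $x(N)$ is optimal. The same inequality and Lemma 3.3 give

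$$\rho(x(N),p)^2\le\rho(x,p)^2+R\lambda_N/\varepsilon_N$$

for large $N$. Hence $x$ is the only accumulation point. $\square$

For the converse we need a dual description of the failure of fading. It says that one early variable stays tied to averages of arbitrarily late variables.

**Lemma 4.2.** *If $\omega$ is not fading, there are $k$ and $\lambda>0$ with the following property. For every $n\ge k$ there are finitely supported probability vectors $\nu^n$ and $\pi^n$, with $\nu^n_j=0$ for $j\le n$, such that*

$$\Big|u_k-\sum_j\nu^n_ju_j\Big|\le\frac1\lambda\sum_i\pi^n_iE_i(u),\qquad u\in[-1,1]^{\mathbb N}. \tag{4.3}$$

**Proof.** By Lemma 3.1, there are $k$ and $\lambda>0$ such that every taper with $t_k=1$ has $E_i(t)>\lambda$ for some $i$. Fix $n\ge k$. The tapers with $t_k=1$ that vanish beyond $n$ form a compact set. Hence there is $M>n$ such that all of them satisfy $\max_{i\le M}E_i(t)>\lambda$.

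Let $u\in[-1,1]^M$ and $m=\max_{n<j\le M}u_j$. If $u_k>m$, define

$$t_j=\min\{1,(u_j-m)^+/(u_k-m)\}\quad(j\le M),\qquad t_j=0\quad(j>M).$$

This is one of the tapers just described, and $E_i(t)\le E_i(u)/(u_k-m)$ for $i\le M$. Thus

$$u_k-\max_{n<j\le M}u_j-\lambda^{-1}\max_{i\le M}E_i(u)\le0 .$$

This inequality is trivial when $u_k\le m$.

For probability vectors $\nu$ on $\{n+1,\dots,M\}$ and $\pi$ on $\{1,\dots,M\}$, put

$$F(u;\nu,\pi)=u_k-\sum_j\nu_ju_j-\lambda^{-1}\sum_i\pi_iE_i(u).$$

We have shown that $\max_u\min_{\nu,\pi}F\le0$. The function $F$ is continuous, concave in $u$ and affine in $(\nu,\pi)$, and its domains are compact and convex. The minimax theorem [19] therefore gives one pair $(\nu,\pi)$ with $F\le0$ for all $u$. Applying this to $u$ and $-u$ proves (4.3). $\square$

**Theorem 4.3.** *If $\omega$ is not fading, then for every forward algorithm there is a linear program in $\mathcal C(\omega)$ on which it is neither set convergent nor point convergent. The constraints of this program depend only on $\omega$.*

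**Proof.** Let $y_j=(u_j,e_j)\in[-1,1]\times[0,2]$, with constraints

$$e_i\ge E_i(u),\qquad i=1,2,\dots.$$

Each is a finite system of linear inequalities, one for each choice of signs in $E_i$. The point $z_j=(0,2)$ has slack $2$ in every row, and decision $j<i$ changes a row of stage $i$ by at most $2\omega_{ij}$. So (3.1) holds for all costs $c_j=\gamma_ju_j+\kappa_je_j$ with $\sum_j(|\gamma_j|+|\kappa_j|)<\infty$. Suppose an algorithm converges, in one of the two senses, for all such costs.

Take $k,\lambda,\nu^n,\pi^n$ from Lemma 4.2. Along a subsequence, $\pi^n_i\to\pi_i$ for each $i$, and $\sum_i\pi_i\le1$. Put $q_i=\pi_i+2^{-i}$. Then for every $h\ge k$ there is $n\ge h$ with $\pi^n_i\le q_i$ for all $i\le h$. Define $\delta_1,\delta_2,\dots$ by $\sum_{l\le r}\delta_l=(-1/2)^r$, so that $\sum_l|\delta_l|=2$.

We construct horizons $k=h_0<h_1<\cdots$ and programs $(\mathrm P_r)$. Given $h_{r-1}$, choose $n_r\ge h_{r-1}$ with $\pi_i^{n_r}\le q_i$ for $i\le h_{r-1}$. Give $(\mathrm P_r)$ the coefficients

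$$\gamma^r_j=\sum_{l\le r}\delta_l\nu_j^{n_l},\qquad
\kappa^r_j=\frac1\lambda\Big(2q_j+\sum_{l\le r:\ h_{l-1}<j}|\delta_l|\,\pi_j^{n_l}\Big).$$

By the choice of the $n_l$, we have $\kappa_j^r\ge\lambda^{-1}\sum_{l\le r}|\delta_l|\pi_j^{n_l}$ for every $j$. By (4.3), the cost of a feasible solution is therefore at least

$$\sum_{l\le r}\Big[\delta_l\sum_j\nu_j^{n_l}u_j+\frac{|\delta_l|}{\lambda}\sum_i\pi_i^{n_l}E_i(u)\Big]\ \ge\ (-1/2)^r\,u_k .$$

The cost equals this bound when $u$ is constant and $e=0$. Hence every optimal solution of $(\mathrm P_r)$ has $u_k=(-1)^{r+1}$. Since the algorithm converges on $(\mathrm P_r)$, we can choose $h_r>h_{r-1}$ so that every point of its output at horizon $h_r$ satisfies

$$|u_k-(-1)^{r+1}|<\tfrac12. \tag{4.4}$$

As $r\to\infty$, the coefficients tend to limits with $\sum_j|\gamma_j|\le2$ and $\sum_j\kappa_j\le6/\lambda$. The limiting program agrees with $(\mathrm P_r)$ in its first $h_r$ stages. Its outputs thus satisfy (4.4) for every $r$, and they converge in neither sense. This is a contradiction. $\square$

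Theorems 4.1 and 4.3 together give our main result.

**Theorem 4.4 (solution convergence).** *For any non-negative array $\omega$, the following are equivalent:*

(i) *$\omega$ is fading.*

(ii) *Some forward algorithm is set convergent on every program in $\mathcal C(\omega)$.*

(iii) *Some forward algorithm is point convergent on every program in $\mathcal C(\omega)$.*

*The equivalence persists if (ii) and (iii) are restricted to the linear programs in $\mathcal C(\omega)$.* $\square$

The criterion is easy to evaluate in the common cases.

**Corollary 4.5.**

(i) *Suppose $\omega$ is a staircase array, i.e., $\omega_{ij}=0$ for $j<i-1$. Let $\sigma_i=1/\omega_{i,i-1}\in(0,\infty]$ be the relative slack at stage $i$. The conditions of Theorem 4.4 hold if and only if $\sum_{i>k}\sigma_i=\infty$ for every $k$.*

(ii) *Suppose $\sup_i\sum_{j<i}\omega_{ij}\log(i/j)<\infty$. Then Theorem 4.1 applies with*

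$$t^N_j=\Big(1-\frac{\log j}{\log(N+1)}\Big)^+,\qquad \varepsilon_N=\frac1{\sqrt{\log(N+1)}}.$$

(iii) *For $\omega_{ij}=(i-j)^{-a}$ with $a\ge0$, the conditions of Theorem 4.4 hold if and only if $a\ge1$.*

**Proof.** (i) A taper with $t_k=1$ satisfies $1\le\sum_{i>k}|t_i-t_{i-1}|$. If $\sum_{i>k}\sigma_i$ is finite, this gives $\|t\|_\omega\ge1/\sum_{i>k}\sigma_i$. If it is infinite, then $t_i=(1-\lambda\sum_{k<l\le i}\sigma_l)^+$ is a taper with $t_k=1$ and $\|t\|_\omega\le\lambda$. Apply Lemma 3.1.

(ii) Since $|t_i^N-t_j^N|\le\log(i/j)/\log(N+1)$, we have $\lambda_N=O(1/\log(N+1))$.

(iii) For $a\ge1$, use $\log(i/j)\le(i-j)/\sqrt{ij}$ and $\sum_{j<i}(ij)^{-1/2}\le2$ to apply (ii). For $a<1$, let $m_i$ be the mean of the first $i$ terms of a taper $t$. Since $\omega_{ij}\ge i^{-a}$,

$$|m_i-m_{i-1}|\le\frac1{i(i-1)}\sum_{j<i}|t_i-t_j|\le\frac{i^{a-1}}{i-1}\|t\|_\omega .$$

The coefficients on the right are summable, $m_1=t_1$, and $m_i\to0$. Thus $\|t\|_\omega$ is bounded away from zero when $t_1=1$. $\square$

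The algorithm in (ii) does not need to know $\omega$. For example, it converges on every banded linear program satisfying (A)–(C) that has uniformly bounded block norms and decision sets, and a feasible point whose slacks are bounded away from zero.

Theorem 4.3 exploits the absence of a known bound on the cost tail. For staircase arrays, the threshold is the same even if all costs are known in advance and only the constraints are revealed stage by stage.

**Proposition 4.6.** *Let $\omega$ be a staircase array that is not fading. There is a family of linear programs in $\mathcal C(\omega)$, with a common objective having one non-zero term, such that every forward algorithm fails to converge in either sense on some member.*

The proof is given in the Appendix.

## 5. Solution convergence through anchored tie-breaking

We now drop convexity. Nearest points of a convergent sequence of sets then need not converge, which is why [13, 14] require a uniqueness point. This requirement can be avoided by letting the rule remember earlier choices. The construction combines the successive approximations of Kuratowski and Ryll-Nardzewski [7] with the finite-injury device of recursion theory.

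Let $K_1,K_2,\dots$ be non-empty compact subsets of $Y$, and fix $p_0\in Y$. Before step $N$, the rule holds *anchors* $p_1,\dots,p_{N-1}$.

**Anchored Rule (step $N$).**

1. Let $m(N)$ be the least $m\in\{1,\dots,N-1\}$ with $\rho(p_m,K_N)>2^{-m}$. If there is none, let $m(N)=N$.
2. Output a point $x(N)\in K_N$ nearest to $p_{m(N)-1}$.
3. Set $p_l=x(N)$ for $m(N)\le l\le N$.

**Lemma 5.1.** *If $K_N\to K$, then $x(N)$ converges to a point of $K$.*

**Proof.** By induction and the minimality of $m(N)$, after step $N$ we have $\rho(p_l,p_{l+1})\le2^{-l}$ for $1\le l<N$. Hence $\rho(p_l,x(N))\le2^{1-l}$ for $1\le l\le N$.

We claim that $m(N)\to\infty$. Otherwise, let $m$ be the least value taken infinitely often. Choose $N_0>m$ such that $m(N)\ge m$ and $D(K_N,K_{N'})\le2^{-m}$ for all $N,N'\ge N_0$. Let $N<N'$ be successive steps beyond $N_0$ at which the value $m$ is taken. At the start of step $N'$ we still have $p_m=x(N)\in K_N$. Thus $\rho(p_m,K_{N'})\le2^{-m}$, contradicting $m(N')=m$.

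Each anchor is therefore eventually constant, so $x(N)$ is a Cauchy sequence. Its limit lies in $K$. $\square$

When $K_N$ restricts only the first $N$ decisions, step $N$ involves only those decisions. The rule thus turns every set convergent forward algorithm into a point convergent one.

For the rest of this section, (P) is *separable lower staircase*:

$$c_j=c_j(y_j),\qquad g_i=a_{i,i-1}(y_{i-1})+a_{ii}(y_i)-b_i,\qquad a_{10}=0 .$$

Following [14], the *state* of $y$ at $N$ is $s_N(y)=a_{N+1,N}(y_N)$, and $S_0(N)=s_N(X(N))$. For non-empty $S\subseteq S_0(N)$, the *efficient set* $\chi(N,S)$ consists of those $y\in X(N)$ with $s_N(y)\in S$ that minimize $C(\cdot\,;N)$ among the points of $X(N)$ with the same state. The set $\chi(N,S_0(N))$ is determined by the first $N+1$ stages, so it defines a forward algorithm after a shift of index.

If $y\in X(N)$ and $s_N(y)=s_N(w)$, the *splice* $(y_1,\dots,y_N,w_{N+1},\dots)$ lies in $X(N)$ and satisfies every later constraint that $w$ satisfies. Splicing gives the principle of optimality [14, Lemma 5.1]: every $x\in X^*$ lies in $\chi(N,\{s_N(x)\})$.

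**Definition (near reachability).** A point $x\in X$ *nearly reaches* $\{S(N)\}$ if, for every $\varepsilon>0$ and all sufficiently large $N$, each state in $S(N)$ is attained by some $y\in X(N)$ with $\rho(x,y)<\varepsilon$. It *nearly reaches* $w\in X$ if this holds with $S(N)=\{s_N(w)\}$.

We call the constraints *regular* if each map $s_N:X(N)\to S_0(N)$ is open. This is automatic when the sets $S_0(N)$ are finite, as in pure integer programs. It also holds for linear constraints over polytopes $Y_j$. Indeed, for an affine map $s$ on a polytope $Q$, Hoffman's bound [6] gives a constant $H$ such that $\operatorname{dist}(y,Q\cap s^{-1}(s'))\le H|s(y)-s'|$ for all $y\in Q$ and $s'\in s(Q)$.

The next lemma is essentially known; see the remark in [14, Section 5], and [16].

**Lemma 5.2.** *For regular constraints, the sets $\chi(N,S_0(N))$ are compact and decrease with $N$.*

**Proof.** Suppose efficient points $y^n$ converge to $y$, and let $v\in X(N)$ have the same state as $y$. By openness, there are $v^n\to v$ in $X(N)$ with $s_N(v^n)=s_N(y^n)$. Passing to the limit in $C(y^n;N)\le C(v^n;N)$ shows that $y$ is efficient.

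If $y\in X(N+1)$ is not efficient at $N$, splicing in a cheaper beginning shows that it is not efficient at $N+1$. $\square$

**Theorem 5.3 (efficient set convergence).** *Let (P) be separable lower staircase, and let $\emptyset\ne S(N)\subseteq S_0(N)$. Suppose one of the following holds.*

(a) *Each $x\in X^*$ has $s_N(x)\in S(N)$ for all large $N$, and some optimal solution nearly reaches $\{S(N)\}$.*

(b) *The constraints are regular, $S(N)=S_0(N)$, and each $w\in X$ is nearly reached by some optimal solution.*

*Then $\overline{\chi(N,S(N))}\to X^*$, and the Anchored Rule applied to these sets converges to an optimal solution.*

**Proof.** Suppose $x\in X^*$ nearly reaches a sequence $\{T(N)\}$. Given $\eta>0$, choose a ball about $x$ on which $C\le C^*+\eta$. For large $N$, every $y\in\chi(N,T(N))$ shares its state with a point of $X(N)$ in this ball. Hence

$$C(y;N)\le C^*+\eta+\sum_{j>N}\|c_j\|_\infty . \tag{5.1}$$

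In case (a), take $T(N)=S(N)$. Inequality (5.1) extends to the closure, and Lemma 2.1 gives set convergence.

In case (b), Lemma 5.2 shows that the efficient sets converge to their intersection, which lies between $X^*$ and $X$. If $w$ is in this intersection, (5.1) with $T(N)=\{s_N(w)\}$ gives $C(w)\le C^*$.

The last assertion follows from Lemma 5.1. $\square$

Under the hypotheses of [14, Theorem 5.4], Theorem 5.2 of that paper shows that $\{y\in X(N):s_N(y)=s(N)\}\to X$ for every choice of $s(N)\in S(N)$. This implies (a), and the set convergence in (a) is a modest sharpening of the argument given there.

Condition (b) concerns only individual feasible solutions. It asks nothing of dead-end states, and it requires no advance knowledge of where the optimal states lie. We next show that no algorithm can recover the optimal set for all costs under a weaker condition.

**Lemma 5.4.** *Fix separable lower staircase constraints. Suppose some forward algorithm is set convergent for all separable costs satisfying (C). Then every $x\in X$ nearly reaches every $w\in X$.*

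**Proof.** Suppose $x$ does not nearly reach $w$. Then there are $k$, $r>0$ and an infinite set $\mathcal N$ such that the function $f(y)=\sum_{j\le k}|y_j-x_j|$ satisfies

$$f\ge r\quad\text{on }W_N=\{y\in X:s_N(y)=s_N(w)\},\qquad N\in\mathcal N .$$

Let $Z=\{y\in X:f(y)=0\}$, which contains $x$. Starting from $F_0=f$ and $N_0=k$, we construct separable objectives $F_n$ depending on the first $N_n$ decisions. Each is non-negative on $X$ and vanishes there exactly on $Z$.

Given $F_{n-1}$, the algorithm's outputs for this objective converge to $Z$. Choose $h_n>N_{n-1}$ such that $f<r/2$ on the output at horizon $h_n$. Choose $N_n\in\mathcal N$ with $N_n>h_n$. Let $v^n$ minimize $F_{n-1}$ on $W_{N_n}$, with value $\mu_n>0$, and put $\theta_n=(\mu_n-2^{-n})^+<\mu_n$.

The compact set $G=\{y\in X:F_{n-1}(y)\le\theta_n\}$ contains $Z$ and misses $W_{N_n}$. Hence there is a continuous function $\varphi_n$ with values in $[0,1]$ that vanishes on $s_{N_n}(G)$ and equals $1$ at $s_{N_n}(w)$. Put

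$$F_n(y)=F_{n-1}(y)-\theta_n\varphi_n(s_{N_n}(y)).$$

This changes only the cost of stage $N_n$. We have $F_n=F_{n-1}$ on $G$ and $F_n>0$ on $X\setminus G$, so the induction continues. Also $F_n(v^n)\le2^{-n}$.

The splice of $v^n$ with $w$ at $N_n$ lies in $W_{N_{n+1}}$ and has the same value of $F_n$. Hence $\theta_{n+1}\le\mu_{n+1}\le2^{-n}$, and $F=\lim F_n$ satisfies (C). Since $0\le F\le F_n$ on $X$, any accumulation point $v$ of the $v^n$ is optimal for $F$. It satisfies $f(v)\ge r$.

However, $F$ and $F_{n-1}$ agree in their first $h_n$ stages. So $f<r/2$ on the algorithm's output for $F$ at every horizon $h_n$. These outputs cannot converge to a set containing $v$, a contradiction. $\square$

**Theorem 5.5.** *For fixed regular separable lower staircase constraints, the following are equivalent:*

(i) *Every feasible solution nearly reaches every feasible solution.*

(ii) *$\chi(N,S_0(N))\to X^*$ for all separable costs satisfying (C).*

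(iii) *Some forward algorithm, possibly designed with knowledge of all the constraints, is set convergent for all such costs.*

**Proof.** Theorem 5.3(b) shows that (i) implies (ii), and (ii) clearly implies (iii). Lemma 5.4 shows that (iii) implies (i). $\square$

Thus, for regular constraints and arbitrary continuous separable costs, the efficient sets of [14] succeed whenever any method of recovering the optimal set does. Without regularity, (i) remains necessary for (iii), but we do not claim that it is sufficient.

## 6. An application to production planning with deteriorating stock

Suppose a fraction $\alpha\in(0,1)$ of inventory survives each period, and surplus stock may be discarded. With production $P_j$, inventory $I_j$, capacity $\bar P$ and demands $0\le D_j<\bar P$, the problem is

$$
\text{(Q)}\qquad
\begin{aligned}
&\text{minimize} && \sum_j c_j(P_j,I_j)\\
&\text{subject to} && \alpha I_{i-1}+P_i-I_i\ge D_i,\quad i=1,2,\dots,\\
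& && 0\le P_j\le\bar P,\quad 0\le I_j\le M,\quad j=1,2,\dots,
\end{aligned}
$$

where $I_0=0$, $M=\bar P/(1-\alpha)$, and the costs satisfy (C). The state at $N$ is $\alpha I_N$.

Reachability fails in this model. Let $w$ be the plan that always produces at capacity and discards nothing. For any $y\in X(N)$, the inventory shortfall $d_j=I_j(w)-I_j(y)$ satisfies

$$d_j\ge\alpha d_{j-1}+(\bar P-P_j)\ge0,\qquad j\le N .$$

So $y$ attains the state of $w$ at $N$ only by agreeing with $w$ in the first $N$ periods. No other feasible plan nearly reaches $w$.

It follows that $w\in\chi(N,S_0(N))$ for every $N$ and all costs. These sets therefore fail to converge to $X^*$ whenever perpetual stockpiling is not optimal. By Lemma 5.4, no forward algorithm is set convergent on (Q) for all continuous costs. For convex costs, tapering overcomes the difficulty.

**Theorem 6.1.** *Suppose the $c_j$ are convex and the cumulative spare capacity $B_N=\sum_{i\le N}(\bar P-D_i)$ tends to infinity. For any $p\in Y$, the minimizers over $X(N)$ of*

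$$\sum_{j\le N}\Big(1-\frac{B_j}{B_N}\Big)c_j(P_j,I_j)+B_N^{-1/2}\rho(y,p)^2$$

*converge to the optimal plan nearest to $p$.*

**Proof.** The plan $z_j=(\bar P,0)$ has slack $\bar P-D_i$ at stage $i$. Hence (Q) belongs to $\mathcal C(\omega)$ for the staircase array $\omega_{i,i-1}=\alpha M/(\bar P-D_i)$. The tapers $t^N_j=(1-B_j/B_N)^+$ satisfy (3.2), with $\|t^N\|_\omega\le\alpha M/B_N$. Apply Theorem 4.1 with $\varepsilon_N=B_N^{-1/2}$. $\square$

## Appendix

**Proof of Proposition 4.6.** By Corollary 4.5(i), we may choose $k$ with $6\sum_{i>k}\sigma_i\le1$. Put $d_N=6\sum_{k<i\le N}\sigma_i$ and $\mathbf 1=(1,1)$. Let

$$Y_j=\{\mathbf 1\}\ \ (j<k),\qquad Y_k=\{(u+v,u-v):|u|,|v|\le1\},\qquad Y_j=[-3,3]^2\ \ (j>k).$$

The objective is $c_k(y_k)=u$. For $i>k$, impose $y_i\le y_{i-1}+6\sigma_i\mathbf 1$. At stages $k<N_1<N_2<\cdots$, to be chosen, we add the cuts

$$\tfrac12(1+\eta_r,\,1-\eta_r)\cdot y_{N_r}\ \ge\ d_{N_r}-2\cdot4^{-r},\qquad \eta_r=(-1/4)^r .$$

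The point $z_j=\mathbf 1$ satisfies every cut. It has slack $6\sigma_i$ in the rows involving $y_{i-1}$, and that decision changes these rows by at most $6$. Each cut involves only the current decision. Hence all these programs belong to $\mathcal C(\omega)$.

The largest continuation of $y_k$ is $y_N=y_k+d_N\mathbf 1$, which lies in $Y_N$. Each cut has non-negative coefficients summing to one. Therefore $y_k$ extends to a feasible solution if and only if

$$u\ge-2\cdot4^{-r}-\eta_rv$$

for every imposed cut $r$. The right side lies in $[-3\cdot4^{-r},-4^{-r}]$, so each of these inequalities implies the earlier ones. When exactly the cuts $1,\dots,r$ are imposed, every optimal solution thus has $v=(-1)^r$.

Suppose an algorithm converges on all these programs. Let $N_1=k+1$. Given $N_1,\dots,N_r$, choose $h_r\ge N_r$ so that, for the program with these $r$ cuts, the output at horizon $h_r$ satisfies $|v-(-1)^r|<\frac12$. Set $N_{r+1}=h_r+1$. The program with all the cuts produces the same output at each horizon $h_r$. The algorithm therefore does not converge on it, a contradiction. $\square$
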